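# Convergence of Augmented Lagrangian Methods with Stationary Iterates and Arbitrary Initial Multipliers in $C^2$-Cone Reducible Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $C^2$-cone reducible problems at a solution where the second-order sufficient condition holds for one Lagrange multiplier. The multipliers may be nonunique, and the others may be critical. We show that the KKT system then satisfies a weak monotonicity inequality on every bounded set of multipliers. As a consequence, the classical augmented Lagrangian method converges in both variables from an arbitrary initial multiplier, provided that the penalty parameters are large enough and the subproblems are solved to approximate stationarity near the solution. Every such point is admissible if the Robinson constraint qualification holds, or if the data are analytic and the constraint set is semialgebraic. Otherwise we require a bound on the subproblem values, which warm-started descent methods guarantee. A linearized single-loop method with large enough parameters converges under the second-order condition alone if its primal starting point is near the solution. The rate of the classical method is proportional to $1/\rho_k$ if an error bound holds at the limit, and it can be sublinear otherwise.

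**Keywords.** Augmented Lagrangian method, $C^2$-cone reducible sets, second-order sufficiency, critical multipliers, weak Minty condition, semidefinite programming.

## 1 Introduction

Let $X$ and $H$ be Euclidean spaces, $f:X\to\mathbb R$ and $G:X\to H$ twice continuously differentiable, and $K\subseteq H$ nonempty, closed and convex. We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad G(x)\in K \tag{P}$$

for sets $K$ which are $C^2$-cone reducible (Definition 2.1). Nonlinear, semidefinite and second-order cone programs belong to this class [22].

For convex problems, the augmented Lagrangian method (ALM) converges from every initial multiplier as soon as a KKT point exists [20]. The nonconvex theory offers two weaker kinds of statements.

Results of the first kind allow an arbitrary initial multiplier but force the optimal one to be unique. They go back to Bertsekas [2]. Kanzow and Steck [16] obtained such a result for cone-reducible problems from the second-order sufficient condition (SOSC) and the strict Robinson condition, assuming that the method finds suitable minimizers of its subproblems.

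Results of the second kind allow nonunique multipliers but start close to a good one. For nonlinear programming, Fernández and Solodov [11] need only SOSC at that multiplier, and for equality constraints noncriticality suffices [14]. The nonpolyhedral results [12, 13, 23] combine SOSC with a calmness assumption, and [21] uses variational sufficiency.

This leaves open what happens if the multipliers are nonunique and the initial one is arbitrary. The iterates then need not approach a multiplier satisfying SOSC. They can be attracted by critical multipliers [15], where the error bounds used in [11, 12, 13, 14, 16, 23] fail.

In this paper, we show that SOSC at a single multiplier $\bar\lambda$ controls the method on every bounded set of multipliers. The main tool is Theorem 2.4. Suppose that $x$ is near the solution $\bar x$, that $u$ is small, and that $\lambda\in\mathcal N_K(G(x)-u)$ lies in a given bounded set. If $\mathcal L'(x,\lambda)=0$, the theorem gives

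$$\langle\lambda-\bar\lambda,u\rangle\le-c\|x-\bar x\|^2+\kappa\|u\|^2 .$$

The usual Taylor expansion has an error of order $\|\lambda-\bar\lambda\|\,\|x-\bar x\|^2$ and therefore needs $\lambda$ close to $\bar\lambda$. We cancel this term by means of Euler's identity for quadratic forms and the homogeneity of the reduced cone.

We then prove the following results. The required size of the parameters and neighborhoods depends on a bound for the initial multiplier.

- The unmodified ALM has primal-dual convergence for any sufficiently large penalty parameters, fixed or not, if its iterates are approximate stationary points near $\bar x$ (Theorem 4.3). This requires one of three conditions: the Robinson constraint qualification, analytic data with semialgebraic $K$, or a bound on the subproblem values.
- With a fixed penalty parameter and a warm-started descent method as the inner solver, it suffices to start near $\bar x$ (Corollary 4.4).
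- A linearized method with one strongly convex subproblem per iteration converges under SOSC alone if it starts near $\bar x$ (Theorem 4.8). This extends to nonmonotone variational inequalities.

We also recover the rate $1/\rho_k$ and the boundedness of $\{\rho_k\}$ under an error bound at the limit, and we show by examples what cannot be improved.

Some ingredients are known. The use of Fejér monotonicity is classical [20], and its combination with hypomonotonicity is due to Pennanen [19]. The inequality above is a weak Minty condition in the sense of [7]. For $u=0$, it is related to the isolatedness of stationary points under quadratic growth [1, 6]. Our contribution is the proof that SOSC implies this inequality far from $\bar\lambda$, together with its algorithmic consequences.

Section 2 contains the basic estimate, Section 3 states the methods, and Section 4 analyzes them. Applications follow in Section 5, and Section 6 concludes.

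**Notation:** We write $P_K$, $d_K$, $\mathcal T_K$ and $\mathcal N_K$ for the projection, distance function, tangent cone and normal cone. The relation $\lambda\in\mathcal N_K(y)$ includes $y\in K$. The polar of a cone $Q$ is $Q^\circ$, and $B_r(\bar x)$ is the closed ball. Primes denote derivatives with respect to $x$, and gradients are identified with vectors.

## 2 Preliminaries

**Definition 2.1.** The set $K$ is *$C^2$-cone reducible at* $\bar y\in K$ if there are a pointed closed convex cone $Q$ in a Euclidean space, a neighborhood $N$ of $\bar y$, and a $C^2$-mapping $\Xi$ on $N$ such that $\Xi(\bar y)=0$, $\Xi'(\bar y)$ is onto, and $K\cap N=\Xi^{-1}(Q)\cap N$.

### 2.1 KKT and Second-Order Conditions

Let $\mathcal L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$.

**Definition 2.2.** A pair $(\bar x,\bar\lambda)$ is a *KKT point* if $\mathcal L'(\bar x,\bar\lambda)=0$ and $\bar\lambda\in\mathcal N_K(G(\bar x))$. The set of such multipliers is $\mathcal M(\bar x)$. The *Robinson constraint qualification (RCQ)* holds at $\bar x$ if $G'(\bar x)X+\mathcal T_K(G(\bar x))=H$.

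Put $\bar y:=G(\bar x)$, and let $C(\bar x):=\{d: G'(\bar x)d\in\mathcal T_K(\bar y),\ f'(\bar x)d\le0\}$ be the critical cone. We denote the second-order tangent set by $\mathcal T^2_K$ and the support function by $\sigma(\cdot,\cdot)$.

**Definition 2.3.** A KKT point $(\bar x,\bar\lambda)$ satisfies *SOSC* if $K$ is $C^2$-cone reducible at $\bar y$ and

$$\mathcal L''(\bar x,\bar\lambda)(d,d)-\sigma\big(\bar\lambda,\mathcal T_K^2(\bar y,G'(\bar x)d)\big)>0\quad\text{for all }d\in C(\bar x)\setminus\{0\}. \tag{1}$$

Nothing is assumed about the other elements of $\mathcal M(\bar x)$.

We use the following standard facts [4, Section 3.4.4]. After shrinking $N$, every $\lambda\in\mathcal N_K(s)$ with $s\in N$ has a unique representation

$$\lambda=\Xi'(s)^*\mu,\qquad \mu\in Q^\circ,\quad\langle\mu,\Xi(s)\rangle=0, \tag{2}$$

and $\|\mu\|$ is at most a fixed multiple of $\|\lambda\|$. Let $\bar\mu$ correspond to $\bar\lambda$ and $s=\bar y$, and set $\Phi:=\Xi\circ G$ and $A:=\Phi'(\bar x)$. Then $f'(\bar x)+A^*\bar\mu=0$ and

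$$C(\bar x)=\{d: Ad\in Q,\ \langle\bar\mu,Ad\rangle=0\}.$$

On this cone, the left-hand side of (1) equals the quadratic form

$$q(d):=f''(\bar x)(d,d)+\langle\bar\mu,\Phi''(\bar x)(d,d)\rangle .$$

### 2.2 A Semi-Local Monotonicity Estimate

Part (a) of the next theorem is the known quadratic growth of the augmented Lagrangian, see [18, Section 8]. We include it because it follows from the same computation as part (b).

**Theorem 2.4.** *Let $(\bar x,\bar\lambda)$ satisfy SOSC. Then there is $c>0$ with the following properties.*

*(a) There are $r_0,\kappa_0>0$ such that, whenever $\|x-\bar x\|\le r_0$, $\|u\|\le r_0$ and $G(x)-u\in K$,*

$$f(x)+\langle\bar\lambda,u\rangle+\kappa_0\|u\|^2\ge f(\bar x)+c\|x-\bar x\|^2. \tag{3}$$

*(b) For all $M,\varepsilon>0$, there are $r,\kappa>0$ such that, whenever $\|x-\bar x\|\le r$, $\|u\|\le r$, $\|\lambda-\bar\lambda\|\le M$ and $\lambda\in\mathcal N_K(G(x)-u)$, the vector $\alpha:=\mathcal L'(x,\lambda)$ satisfies*

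$$2\langle\lambda-\bar\lambda,u\rangle\le\langle\alpha,x-\bar x\rangle-2c\|x-\bar x\|^2+\kappa\|u\|^2+\varepsilon\|\alpha\|^2. \tag{4}$$

*Proof.* For $d\in X$, let $e=e(d):=\operatorname{dist}(d,C(\bar x))$. By SOSC, $q(d)\ge6c\|d\|^2$ on $C(\bar x)$ for some $c>0$. Expanding $q$ around the projection of $d$ onto $C(\bar x)$, we find $c_0>0$ such that

$$q(d)\ge4c\|d\|^2-c_0e^2\quad\text{for all }d\in X. \tag{5}$$

Now let $d:=x-\bar x$ and $u$ be small, with $s:=G(x)-u\in K$. Define

$$v:=\Phi(x)-\Xi(s),\qquad h:=-\langle\bar\mu,\Xi(s)\rangle\ge0 .$$

Since $s-\bar y=O(\|d\|+\|u\|)$, we have $h=O(\|d\|+\|u\|)$ and

$$v=\Xi'(s)u+O(\|u\|^2)=\Xi'(\bar y)u+O(\|u\|^2+\|u\|\|d\|). \tag{6}$$

*Step 1: distance to the critical cone.* For each $\eta>0$, compactness of the unit sphere yields $\kappa_\eta$ with

$$e\le\eta\|d\|+\kappa_\eta\big(d_Q(Ad)+|\langle\bar\mu,Ad\rangle|\big).$$

As $Ad=\Xi(s)+v+O(\|d\|^2)$, the bracket is $O(h+\|u\|+\|d\|^2)$. We square the inequality and use that $h$ and $\|d\|$ are small. Thus, for each $\theta>0$, there is $\kappa_\theta'$ such that

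$$e^2\le\theta(\|d\|^2+h)+\kappa'_\theta\|u\|^2\quad\text{for all sufficiently small }d,u. \tag{7}$$

*Step 2: proof of (a).* We have $\langle\bar\mu,v\rangle=\langle\bar\mu,\Phi(x)\rangle+h$. Hence, by (6) and Taylor's formula,

$$f(x)-f(\bar x)+\langle\bar\lambda,u\rangle=\tfrac12q(d)+h+o(\|d\|^2)+O(\|u\|^2+\|u\|\|d\|). \tag{8}$$

By (5), this is at least $\frac32c\|d\|^2+h-\kappa_1(e^2+\|u\|^2)$ for some $\kappa_1$ and small $d$. Applying (7) with $\theta:=\min\{c/2,1\}/\kappa_1$ gives (3).

*Step 3: an identity.* Let $\lambda$ be as in (b), take $\mu$ from (2), and put $\nu:=\mu-\bar\mu$. From now on, remainder terms may depend on $M$, but they are uniform in $\lambda$. Since $\Xi'(G(x))=\Xi'(s)+O(\|u\|)$,

$$f'(x)+\Phi'(x)^*\mu=\alpha+O(\|u\|). \tag{9}$$

By (2), $\langle\nu,\Xi(s)\rangle=h$. Together with (6), this gives

$$\langle\lambda-\bar\lambda,u\rangle=\langle\nu,\Phi(x)\rangle-h+O(\|u\|^2+\|u\|\|d\|).$$

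Because $\Phi(\bar x)=0$, we have the Euler-type formula

$$2\Phi(x)=\Phi'(x)d+Ad+o(\|d\|^2).$$

Moreover, $\langle f'(x)+\Phi'(x)^*\bar\mu,d\rangle=q(d)+o(\|d\|^2)$. Subtracting this from the scalar product of (9) with $d$ determines $\langle\nu,\Phi'(x)d\rangle$. Altogether,

$$2\langle\lambda-\bar\lambda,u\rangle=\langle\alpha,d\rangle-q(d)-2h+\langle A^*\nu,d\rangle+o(\|d\|^2)+O(\|u\|^2+\|u\|\|d\|). \tag{10}$$

The only second derivative left in (10) is the one belonging to $\bar\mu$.

*Step 4: proof of (b).* For every $\hat d\in C(\bar x)$, we have $\langle A^*\nu,\hat d\rangle=\langle\mu,A\hat d\rangle\le0$, because $\mu\in Q^\circ$ and $A\hat d\in Q$. Hence $\langle A^*\nu,d\rangle\le\|A^*\nu\|\,e$. By (9), $A^*\nu=\alpha+O(\|d\|+\|u\|)$. Young's inequality yields

$$\langle A^*\nu,d\rangle\le\varepsilon\|\alpha\|^2+\tfrac c2\|d\|^2+\kappa_2(e^2+\|u\|^2)$$

with $\kappa_2$ depending on $M$ and $\varepsilon$. Insert this and (5) into (10). For small $d$ and some $\kappa_3$, we obtain

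$$2\langle\lambda-\bar\lambda,u\rangle\le\langle\alpha,d\rangle+\varepsilon\|\alpha\|^2-3c\|d\|^2-2h+\kappa_3(e^2+\|u\|^2).$$

Now (7) with $\theta:=\min\{c,2\}/\kappa_3$ gives (4). □

For the remaining multipliers, a crude estimate will be enough.

**Lemma 2.5.** *For every $M>0$, there is $L>0$ with the following property. If $\lambda^*\in\mathcal M(\bar x)$, $\lambda\in\mathcal N_K(G(x)-u)$, $\|\lambda\|,\|\lambda^*\|\le M$ and $\|x-\bar x\|\le1$, then*

$$\langle\lambda-\lambda^*,u\rangle\le\langle\mathcal L'(x,\lambda),x-\bar x\rangle+L\|x-\bar x\|^2 .$$

*Proof.* Let $d:=x-\bar x$. Monotonicity of $\mathcal N_K$ gives $\langle\lambda-\lambda^*,u\rangle\le\langle\lambda-\lambda^*,G(x)-\bar y\rangle$. Now use $G(x)-\bar y=G'(x)d+O(\|d\|^2)$ and

$$G'(x)^*(\lambda-\lambda^*)=\mathcal L'(x,\lambda)-\mathcal L'(x,\lambda^*)=\mathcal L'(x,\lambda)+O(\|d\|).\qquad\square$$

## 3 The Augmented Lagrangian Method

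The augmented Lagrangian of (P) is

$$\mathcal L_\rho(x,w):=f(x)+\min\Big\{\langle w,u\rangle+\frac\rho2\|u\|^2: G(x)-u\in K\Big\}. \tag{11}$$

It equals $f(x)+\frac\rho2d_K^2(G(x)+w/\rho)-\|w\|^2/(2\rho)$. The minimum in (11) is attained at

$$u=u_\rho(x,w):=G(x)-P_K\big(G(x)+w/\rho\big).$$

With $\lambda:=w+\rho u$, we have

$$\mathcal L_\rho'(x,w)=\mathcal L'(x,\lambda),\qquad\lambda\in\mathcal N_K(G(x)-u),\qquad\|u\|\le d_K(G(x))+\|w\|/\rho. \tag{12}$$

**Algorithm 3.1** (Augmented Lagrangian method).

(S.0) *Choose $\lambda^0\in H$, a nonempty closed convex set $B\subseteq H$, $\omega\ge0$, and numbers $\varepsilon_k\ge0$ with $\sum\varepsilon_k^2<\infty$. Set $k:=0$.*

(S.1) *Choose $\rho_k>0$ and set $w^k:=P_B(\lambda^k)$.*

(S.2) *Find $x^{k+1}$ such that, with $u^k:=u_{\rho_k}(x^{k+1},w^k)$,*

$$\|\mathcal L'_{\rho_k}(x^{k+1},w^k)\|\le\omega\|u^k\|+\varepsilon_k/\sqrt{\rho_k}.$$

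(S.3) *Set $\lambda^{k+1}:=w^k+\rho_ku^k$ and $k\leftarrow k+1$, and go to* (S.1).

The choice $B=H$ is the classical method, and a bounded set $B$ gives the safeguarded one [3, 16]. The penalty parameters are arbitrary. The *standard rule*, with $\tau\in(0,1)$ and $\gamma>1$, sets $\rho_{k+1}:=\rho_k$ if $k=0$ or $\|u^k\|\le\tau\|u^{k-1}\|$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

The second method replaces (S.2) by a single linearized step.

**Algorithm 3.2** (Linearized method).

(S.0) *Choose $(x^0,\lambda^0)\in X\times H$ and $\rho,\beta>0$. Set $k:=0$.*

(S.1) *Compute the unique minimizer $p^k$ of*

$$p\mapsto f'(x^k)p+\frac\beta2\|p\|^2+\frac\rho2d_K^2\Big(G(x^k)+G'(x^k)p+\frac{\lambda^k}\rho\Big).$$

(S.2) *With $y^k:=G(x^k)+G'(x^k)p^k$ and $s^k:=P_K(y^k+\lambda^k/\rho)$, set*

$$x^{k+1}:=x^k+p^k,\qquad\lambda^{k+1}:=\lambda^k+\rho(y^k-s^k).$$

(S.3) *Set $k\leftarrow k+1$ and go to* (S.1).

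This is the stabilized SQP iteration [24] with the Hessian replaced by $\beta I$. A related method for equality constraints is studied in [17]. The analysis there bounds the multiplier increments by the primal steps, which we do not need.

## 4 Local Convergence Analysis

### 4.1 Convergence from Arbitrary Multipliers

In this subsection, $(\bar x,\bar\lambda)$ satisfies SOSC, $c$ is the constant from Theorem 2.4, $c_1:=2+1/(2c)$, and $\omega\ge0$ is fixed.

Let $R>0$ and $\|w-\bar\lambda\|\le R$. By (12), $u=u_\rho(x,w)$ is small if $x$ is near $\bar x$ and $\rho$ is large. For such $x$ and $\rho\ge4\kappa_0$, (3) and (11) give

$$\rho\big(\mathcal L_\rho(x,w)-f(\bar x)\big)\ge c\rho\|x-\bar x\|^2+\tfrac14\|\rho u\|^2-R\|\rho u\|\ge c\rho\|x-\bar x\|^2-R^2. \tag{13}$$

Theorem 2.4 (b) needs some bound on the new multiplier, however large. Each of the following conditions provides one:

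- **(A)** RCQ holds at $\bar x$.
- **(B)** $f$ and $G$ are real analytic near $\bar x$, and $K$ is semialgebraic.
- **(C)** The point $x$ satisfies $\mathcal L_\rho(x,w)\le f(\bar x)+R/\rho$.

**Lemma 4.1.** *For every $R>0$, there are $M,r,\bar\rho>0$ with the following property. Let $\rho\ge\bar\rho$, $\|x-\bar x\|\le r$, $\|w-\bar\lambda\|\le R$, $u:=u_\rho(x,w)$ and $\lambda:=w+\rho u$. Assume that*

$$\|\mathcal L'(x,\lambda)\|\le\omega\|u\|+R/\sqrt\rho$$

*and that one of* (A), (B), (C) *holds. Then $\|\lambda-\bar\lambda\|\le M$.*

*Proof.* Under (C), the first inequality in (13) gives $\frac14\|\rho u\|^2-R\|\rho u\|\le R$. This bounds $\lambda=w+\rho u$.

Suppose that the assertion fails under (A) or (B). Then, for every small $t>0$, there are $x,w,\rho,u,\lambda$ satisfying the assumptions with $\|x-\bar x\|\le t$, $\rho\ge1/t$ and $\|\lambda-\bar\lambda\|\ge1/t$. As $t\downarrow0$, we have $u\to0$ by (12), and hence $\alpha:=\mathcal L'(x,\lambda)\to0$.

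In case (A), an accumulation point of $\lambda/\|\lambda\|$ is a unit vector in $\mathcal N_K(\bar y)\cap\ker G'(\bar x)^*$. This contradicts RCQ.

In case (B), the conditions above define a globally subanalytic set. Such sets admit globally subanalytic selections. Moreover, a globally subanalytic function of $t$ has, for small $t>0$, a Puiseux expansion which can be differentiated termwise, see [10]. We choose $x,w,\rho,u,\lambda$ in this way and denote derivatives with respect to $t$ by dots.

Since $\rho\|u\|\to\infty$ and $u\to0$, there is $a>0$ with $t\dot u=au+o(\|u\|)$. Likewise, $d:=x-\bar x$ either vanishes or satisfies $t\dot d=bd+o(\|d\|)$ with $b>0$. In the former case, put $b:=1$. We also have

$$\lambda-\bar\lambda=\rho u+o(\rho\|u\|),\qquad\alpha=o(\sqrt\rho\,\|u\|).$$

The curve $s:=G(x)-u$ lies in $K$, and $\lambda\in\mathcal N_K(s)$. Hence $\langle\lambda,\dot s\rangle=0$, which implies $f'(x)\dot x=\langle\alpha,\dot d\rangle-\langle\lambda,\dot u\rangle$.

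By (3), the function

$$\psi:=f(x)-f(\bar x)+\langle\bar\lambda,u\rangle+\kappa_0\|u\|^2-c\|d\|^2$$

is nonnegative, and it tends to zero as $t\downarrow0$. On the other hand, for small $t$,

$$\begin{aligned}t\dot\psi&=\langle\alpha,t\dot d\rangle-\langle\lambda-\bar\lambda,t\dot u\rangle+2\kappa_0\langle u,t\dot u\rangle-2c\langle d,t\dot d\rangle\\&=-a\rho\|u\|^2-2bc\|d\|^2+o(\rho\|u\|^2+\|d\|^2)<0 .\end{aligned}$$

This is a contradiction. □

**Lemma 4.2.** *In Lemma 4.1, one can choose $r$ and $\bar\rho$ such that* (13) *holds for all $x\in B_r(\bar x)$ and $\rho\ge\bar\rho$, and such that the following is true. If the assumptions of that lemma hold and $\|\mathcal L'(x,\lambda)\|\le\omega\|u\|+\epsilon/\sqrt\rho$ for some $\epsilon\in[0,R]$, then*

$$\|\lambda-\bar\lambda\|^2+c\rho\|x-\bar x\|^2+\tfrac12\|\lambda-w\|^2\le\|w-\bar\lambda\|^2+c_1\epsilon^2. \tag{14}$$

*Proof.* Apply Theorem 2.4 (b) with $\varepsilon=1$ and the constant $M$ from Lemma 4.1. After decreasing $r$ and increasing $\bar\rho$, both (4) and (13) are valid. Let $d:=x-\bar x$. We have

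$$\langle\alpha,d\rangle\le c\|d\|^2+\frac{\|\alpha\|^2}{4c},\qquad\|\alpha\|^2\le2\omega^2\|u\|^2+\frac{2\epsilon^2}\rho .$$

Therefore (4) yields

$$2\langle\lambda-\bar\lambda,u\rangle\le-c\|d\|^2+(\kappa+c_1\omega^2)\|u\|^2+c_1\epsilon^2/\rho .$$

Insert this into the identity

$$\|\lambda-\bar\lambda\|^2-\|w-\bar\lambda\|^2=2\rho\langle\lambda-\bar\lambda,u\rangle-\rho^2\|u\|^2 .$$

If $\bar\rho\ge2(\kappa+c_1\omega^2)$, then (14) follows. □

We can now prove the main convergence result.

**Theorem 4.3.** *Let $(\bar x,\bar\lambda)$ satisfy SOSC, let $\bar\lambda\in B$, and let $R>0$ be arbitrary. Then there are $r,\bar\rho>0$ with the following property. Consider a run of Algorithm 3.1 with*

$$\|\lambda^0-\bar\lambda\|^2+c_1\sum_k\varepsilon_k^2\le R^2 \tag{15}$$

*such that $\rho_k\ge\bar\rho$ and $x^{k+1}\in B_r(\bar x)$ for all $k$. Assume that* (A) *or* (B) *holds, or that every triple $(x^{k+1},w^k,\rho_k)$ satisfies* (C). *Then $x^k\to\bar x$, the sequence $\{\lambda^k\}$ converges to some $\lambda^*\in\mathcal M(\bar x)\cap B$, and*

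$$\sum_{k=0}^\infty\Big(c\rho_k\|x^{k+1}-\bar x\|^2+\tfrac12\|\lambda^{k+1}-w^k\|^2\Big)\le R^2. \tag{16}$$

*Such runs exist: every minimizer of $\mathcal L_{\rho_k}(\cdot,w^k)$ over $B_r(\bar x)$ is stationary and satisfies* (C).

*Proof.* Take $r$ and $\bar\rho$ from Lemma 4.2, with $r\le1$ and $c\bar\rho r^2>R^2$. Note that $\varepsilon_k\le R$ by (15), and $\|w^k-\bar\lambda\|\le\|\lambda^k-\bar\lambda\|$ because $\bar\lambda\in B$. By induction, (14) applies in every iteration and gives $\|\lambda^k-\bar\lambda\|\le R$. Summation yields (16).

Since $\mathcal L_\rho(\bar x,w)\le f(\bar x)$, a minimizer over $B_r(\bar x)$ satisfies (C). By (13), it lies in the interior of the ball and is therefore stationary.

It remains to prove dual convergence. Put $\alpha^k:=\mathcal L'(x^{k+1},\lambda^{k+1})$. By (16) and (S.2), we have $x^k\to\bar x$, $\lambda^{k+1}-w^k\to0$, $u^k\to0$ and $\sum\rho_k\|\alpha^k\|^2<\infty$. Hence, by (12), an accumulation point $\lambda^*$ of $\{w^k\}$ belongs to $\mathcal M(\bar x)\cap B$. Lemma 2.5 gives

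$$\begin{aligned}\|w^{k+1}-\lambda^*\|^2&\le\|\lambda^{k+1}-\lambda^*\|^2\le\|w^k-\lambda^*\|^2+2\rho_k\langle\lambda^{k+1}-\lambda^*,u^k\rangle\\&\le\|w^k-\lambda^*\|^2+\rho_k\|\alpha^k\|^2+(1+2L)\rho_k\|x^{k+1}-\bar x\|^2 .\end{aligned}$$

The last two terms are summable, so $\|w^k-\lambda^*\|$ converges. Its limit is zero because $\lambda^*$ is an accumulation point. Thus $w^k\to\lambda^*$ and $\lambda^k\to\lambda^*$. □

The assumption $x^{k+1}\in B_r(\bar x)$ can be enforced without knowing $\bar x$. We call an iteration a *descent iteration* if $x^k$ and $x^{k+1}$ are joined by a continuous path on which $\mathcal L_{\rho_k}(\cdot,w^k)\le\mathcal L_{\rho_k}(x^k,w^k)$. The gradient method with a sufficiently small step size, started at $x^k$, produces such iterations.

**Corollary 4.4.** *Let $(\bar x,\bar\lambda)$ satisfy SOSC and let $R>0$. Then there are $r,\bar\rho>0$ with the following property. Let $B=H$ and $\rho_k\equiv\rho\ge\bar\rho$, let* (15) *hold, and assume that*

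$$\|x^0-\bar x\|<r,\qquad\mathcal L_\rho(x^0,\lambda^0)\le f(\bar x)+R/\rho .$$

*If all iterations of Algorithm 3.1 are descent iterations, then $x^k\to\bar x$, $\lambda^k\to\lambda^*\in\mathcal M(\bar x)$, and* (16) *holds.*

The conditions on $x^0$ are satisfied in a neighborhood of $\bar x$, which depends on $\rho$.

*Proof.* Apply Lemma 4.2 with $R':=R+2R^2$ in place of $R$, and increase $\bar\rho$ so that $c\bar\rho r^2>R'+R'^2$. Suppose that (14) holds in the iterations $j<k$ and that $\|x^k-\bar x\|<r$. Then $\|\lambda^k-\bar\lambda\|\le R$ and $\sum_{j<k}\|\lambda^{j+1}-\lambda^j\|^2\le2R^2$. Using $u^j$ as a test point in (11), we get

$$\mathcal L_\rho(x^{j+1},\lambda^{j+1})\le\mathcal L_\rho(x^{j+1},\lambda^j)+\rho\|u^j\|^2\le\mathcal L_\rho(x^j,\lambda^j)+\|\lambda^{j+1}-\lambda^j\|^2/\rho .$$

Hence $\mathcal L_\rho(x^k,\lambda^k)\le f(\bar x)+R'/\rho$. By (13), $\mathcal L_\rho(\cdot,\lambda^k)$ exceeds this value on the boundary of $B_r(\bar x)$. The path to $x^{k+1}$ therefore stays in the open ball, and $x^{k+1}$ satisfies (C) with $R'$. So (14) holds in iteration $k$. The rest is as in Theorem 4.3. □

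### 4.2 Rate of Convergence and Sharpness

Let $\Theta(x,\lambda):=\|\mathcal L'(x,\lambda)\|+\|G(x)-P_K(G(x)+\lambda)\|$. We say that the *error bound* holds at $\lambda^*\in\mathcal M(\bar x)$ if there is $\ell>0$ such that

$$\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M(\bar x))\le\ell\,\Theta(x,\lambda)\quad\text{for all }(x,\lambda)\text{ near }(\bar x,\lambda^*). \tag{17}$$

It follows from SOSC and the strict Robinson condition [16, Theorem 2.7]. In nonlinear programming, it holds exactly at the noncritical multipliers [15]. The next proof adapts that of [16, Theorem 4.2] to nonunique multipliers.

**Theorem 4.5.** *In the situation of Theorem 4.3 or Corollary 4.4, let $\varepsilon_k=0$ and $w^k=\lambda^k$ for large $k$, and let the error bound hold at the limit $\lambda^*$. Then there is $c_2>0$ such that*

$$\|x^{k+1}-\bar x\|+\operatorname{dist}(\lambda^{k+1},\mathcal M(\bar x))\le\frac{c_2}{\rho_k}\operatorname{dist}(\lambda^k,\mathcal M(\bar x))$$

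*for all large $k$ with $\rho_k\ge c_2$. Under the standard rule, $\{\rho_k\}$ is bounded.*

*Proof.* The mapping $y\mapsto y-P_K(y+\lambda^{k+1})$ is nonexpansive and vanishes at $G(x^{k+1})-u^k$. Hence $\Theta(x^{k+1},\lambda^{k+1})\le(1+\omega)\|u^k\|$ for large $k$. With $\ell_1:=(1+\omega)\ell$, the error bound gives

$$\|x^{k+1}-\bar x\|+\operatorname{dist}(\lambda^{k+1},\mathcal M(\bar x))\le\ell_1\|u^k\|. \tag{18}$$

Let $\hat\lambda$ be the projection of $\lambda^k$ onto $\mathcal M(\bar x)$. Lemma 2.5 and (18) imply $\langle\lambda^{k+1}-\hat\lambda,u^k\rangle\le\ell_2\|u^k\|^2$, where $\ell_2:=\omega\ell_1+L\ell_1^2$. Thus

$$\rho_k\|u^k\|^2=\langle\lambda^{k+1}-\lambda^k,u^k\rangle\le\ell_2\|u^k\|^2+\|\lambda^k-\hat\lambda\|\,\|u^k\| .$$

For $\rho_k\ge2\ell_2$, it follows that $\|u^k\|\le2\operatorname{dist}(\lambda^k,\mathcal M(\bar x))/\rho_k$. Together with (18), this proves the estimate with $c_2:=2\max\{\ell_1,\ell_2\}$.

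It also gives $\|u^k\|\le(2\ell_1/\rho_k)\|u^{k-1}\|$. If $\rho_k\to\infty$, the test in the standard rule would eventually always hold, which is a contradiction. □

The next remark shows that SOSC can at most be relaxed to its nonstrict form. It is a local instance of the principle that dual convergence requires a saddle point, see [9].

**Remark 4.6.** Let $K$ be $C^2$-cone reducible at $\bar y$, $B=H$, and $\rho_k\equiv\rho$. Suppose that each $x^{k+1}$ minimizes $\mathcal L_\rho(\cdot,\lambda^k)$ over a fixed ball around $\bar x$ and that $(x^k,\lambda^k)\to(\bar x,\lambda^*)$. Then $\lambda^*\in\mathcal M(\bar x)$, and (1) holds for $\lambda^*$ with "$\ge$" in place of "$>$".

Indeed, $u^k\to0$, so $\lambda^*$ is a multiplier by (12). In the limit, $\mathcal L_\rho(x,\lambda^*)\ge f(\bar x)$ on the ball. Let $d\in C(\bar x)$ and $x:=\bar x+td$ with small $t>0$. Since $\Xi'(\bar y)$ is onto, there is $s$ with $\Xi(s)=tAd\in Q$ and $u:=G(x)-s=O(t^2)$. The expansion (8) does not use SOSC. Applied to $\lambda^*$, for which $h=0$, it gives

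$$0\le f(x)-f(\bar x)+\langle\lambda^*,u\rangle+\tfrac\rho2\|u\|^2=\tfrac12t^2q(d)+o(t^2).$$

**Example 4.7.** (a) *The error bound in Theorem 4.5 cannot be dropped.* Let $X=H=\mathbb R$, $K=\{0\}$, $G(x)=x^2$ and $f(x)=2|x|^{2+\theta}/(2+\theta)$ with $\theta\in(0,1)$. At $\bar x=0$, every number is a multiplier, and the positive ones satisfy SOSC. Let $B=H$ and $\lambda^0<0$. Global minimization of the subproblems gives

$$\lambda^{k+1}=-|x^{k+1}|^\theta=\lambda^k+\rho_k|x^{k+1}|^2 .$$

For constant $\rho_k$, the iterates $|x^k|$ are of exact order $k^{-1/(2-\theta)}$. Since $\theta$ is arbitrary, the exponent $2$ of $\|x^{k+1}-\bar x\|$ in (16) cannot be lowered. Also, $\|u^k\|/\|u^{k-1}\|\to1$ whenever $\rho_k$ is eventually constant. So the standard rule gives $\rho_k\to\infty$.

(b) *The multiplier in SOSC must not depend on the direction.* The following example is of the type studied in [1]. Minimize $x_3$ subject to $g_j(x_1,x_2)\le x_3$ for $j=0,1,2$, where

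$$g_j:=(x_1^2-x_2^2)\cos\tfrac{2\pi j}3+2x_1x_2\sin\tfrac{2\pi j}3-\tfrac14(x_1^2+x_2^2).$$

At $\bar x=0$, RCQ holds, $\mathcal M(\bar x)$ is the unit simplex, and $C(\bar x)=\{d:d_3=0\}$. We have $\max_jg_j\ge\frac14(x_1^2+x_2^2)$. Hence every nonzero critical direction satisfies (1) for some multiplier, which is the form of SOSC used in [16]. However, every convex combination of the forms $g_j$ has negative trace. By Remark 4.6, the method with a fixed penalty parameter and minimization over a ball cannot converge to a pair $(\bar x,\lambda^*)$.

(c) *Cone reducibility cannot be replaced by the growth condition* (3). Let $\varphi(t):=t^2(2+\sin(4\log|t|))$ with $\varphi(0):=0$, and let $L_\varphi$ be a Lipschitz constant of $\varphi'$. On $\mathbb R^2$, take $G(x):=x$ and

$$f(x):=x_2-\tfrac12L_\varphi x_1^2,\qquad K:=\{y:y_2\ge\varphi(y_1)+\tfrac12L_\varphi y_1^2\}.$$

The set $K$ is convex, RCQ holds, and $\varphi(t)\ge t^2$ implies (3) at $\bar x=0$ with $\bar\lambda=(0,-1)$. The zeros of $\varphi'$ accumulate at $0$ and give KKT points which accumulate at $(\bar x,\bar\lambda)$. Each of them is a fixed point of Algorithm 3.1 with $B=H$.

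### 4.3 The Linearized Method

Algorithm 3.2 involves no choice of stationary points, and none of the conditions (A), (B), (C) is needed. The proof uses the precise weights $2$ and $1$ of the two scalar products in (4).

**Theorem 4.8.** *Let $(\bar x,\bar\lambda)$ satisfy SOSC and let $R>0$. Then there is $\bar\beta>0$, and for each $\beta\ge\bar\beta$ there is $\bar\rho>0$, with the following property. Let $\rho\ge\bar\rho$, put*

$$E_k:=2\|\lambda^k-\bar\lambda\|^2+\rho\beta\|x^k-\bar x\|^2,$$

*and assume that $E_0\le R^2$. Then the iterates of Algorithm 3.2 satisfy*

$$E_{k+1}+\|\lambda^{k+1}-\lambda^k\|^2+\tfrac14\rho\beta\|p^k\|^2+2c\rho\|x^{k+1}-\bar x\|^2\le E_k. \tag{19}$$

*Moreover, $x^k\to\bar x$, and $\{\lambda^k\}$ converges to an element of $\mathcal M(\bar x)$.*

*Proof.* Let $\beta\ge1$ and $\rho\ge\max\{1,R^2\}$, and suppose that $E_k\le R^2$. We write

$$p:=p^k,\quad v:=y^k-s^k,\quad z:=\lambda^{k+1}-\bar\lambda,\quad d:=x^{k+1}-\bar x,\quad\delta:=\|x^k-\bar x\|\le1 .$$

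The definition of the step gives

$$\mathcal L'(x^k,\lambda^{k+1})=-\beta p,\qquad\lambda^{k+1}\in\mathcal N_K(s^k).$$

We shall use the identities

$$2\rho\langle z,v\rangle=\|z\|^2-\|\lambda^k-\bar\lambda\|^2+\|\rho v\|^2,\qquad2\langle p,d\rangle=\|d\|^2-\delta^2+\|p\|^2. \tag{20}$$

*Step 1: an a priori bound.* Monotonicity of $\mathcal N_K$ gives $\langle z,v\rangle\le\langle z,y^k-\bar y\rangle$. Moreover,

$$y^k-\bar y=G'(x^k)d+O(\delta^2),\qquad G'(x^k)^*z=-\beta p-\mathcal L'(x^k,\bar\lambda)=-\beta p+O(\delta).$$

Hence, with a constant $L_0$ depending only on the problem and $\bar\lambda$,

$$\langle z,v\rangle+\beta\langle p,d\rangle\le L_0\delta\|d\|+L_0\delta^2\|z\| .$$

Multiply by $2\rho$ and use (20). With $\xi:=\sqrt{\rho\beta}\,\|d\|$, we obtain

$$\|z\|^2+\xi^2\le R^2+2L_0R\,\xi+2L_0R^2\|z\| .$$

So $\|z\|\le M$ and $\xi\le M$, where $M$ does not depend on $\beta$, $\rho$ or $k$. In particular,

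$$\|d\|\le M/\sqrt\rho,\qquad\|p\|\le(M+R)/\sqrt\rho,\qquad\|v\|\le(M+R)/\rho. \tag{21}$$

*Step 2: descent.* Let $\rho\ge M^2$, and put $u:=G(x^{k+1})-s^k$ and $\alpha:=\mathcal L'(x^{k+1},\lambda^{k+1})$. There is $L_1$, independent of $\beta$, $\rho$ and $k$, such that

$$\|\alpha+\beta p\|\le L_1\|p\|,\qquad(1+2M)\|u-v\|\le L_1\|p\|^2 .$$

Set $\bar\beta:=\max\{1,8L_1+2L_1^2/c\}$ and fix $\beta\ge\bar\beta$. Apply Theorem 2.4 (b) with $M$ and $\varepsilon:=1/(32\beta)$. By (21), this is possible for large $\rho$, and it gives

$$2\langle z,v\rangle+\beta\langle p,d\rangle\le L_1\|p\|^2+L_1\|p\|\|d\|-2c\|d\|^2+\kappa\|u\|^2+\varepsilon\|\alpha\|^2 .$$

We estimate the terms on the right as follows:

- By the choice of $\bar\beta$, we have $L_1\|p\|^2+L_1\|p\|\|d\|\le c\|d\|^2+\frac\beta8\|p\|^2$.
- Since $\|\alpha\|\le2\beta\|p\|$, we have $\varepsilon\|\alpha\|^2\le\frac\beta8\|p\|^2$.
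- For large $\rho$, (21) gives $\kappa\|u\|^2\le2\kappa\|v\|^2+\frac\beta8\|p\|^2$.

Therefore

$$2\langle z,v\rangle+\beta\langle p,d\rangle\le-c\|d\|^2+\tfrac38\beta\|p\|^2+2\kappa\|v\|^2 .$$

Multiply by $2\rho$ and use (20). If $\rho\ge4\kappa$, we obtain (19). Hence $E_{k+1}\le R^2$, and the argument applies to all $k$.

*Step 3: convergence.* By (19), the sequences $\|p^k\|^2$, $\|x^k-\bar x\|^2$ and $\|\lambda^{k+1}-\lambda^k\|^2$ are summable. Thus $x^k\to\bar x$, and every accumulation point $\lambda^*$ of $\{\lambda^k\}$ belongs to $\mathcal M(\bar x)$. Lemma 2.5 and the bounds on $\alpha$ and $u-v$ yield

$$\|\lambda^{k+1}-\lambda^*\|^2-\|\lambda^k-\lambda^*\|^2\le2\rho\langle\lambda^{k+1}-\lambda^*,v\rangle\le\text{const}\cdot(\|p\|^2+\|d\|^2).$$

The right-hand side is summable, so $\lambda^k\to\lambda^*$. □

## 5 Applications

### 5.1 Semidefinite and Second-Order Cone Programming

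Let $K$ be a finite product of polyhedra, second-order cones and cones of semidefinite matrices. Then $K$ is semialgebraic and $C^2$-cone reducible [22]. For $K=\mathcal S^n_-$, the negative semidefinite cone, condition (1) reads

$$\mathcal L''(\bar x,\bar\lambda)(d,d)-2\big\langle\bar\lambda,(G'(\bar x)d)\,G(\bar x)^\dagger\,(G'(\bar x)d)\big\rangle>0\quad\text{for all }d\in C(\bar x)\setminus\{0\},$$

see [4].

**Theorem 5.1.** *Let $K$ be such a product, let $f$ and $G$ be analytic near $\bar x$, and let SOSC hold for some $\bar\lambda\in\mathcal M(\bar x)$. For every $\lambda^0\in H$ and all tolerances as in* (S.0), *there are $r,\bar\rho>0$ such that each run of Algorithm 3.1 with $B=H$, $\rho_k\ge\bar\rho$ and $x^{k+1}\in B_r(\bar x)$ converges to a KKT point $(\bar x,\lambda^*)$.*

*Proof.* Condition (B) holds, so Theorem 4.3 applies. □

For example, minimize $x^2/2$ subject to $\operatorname{diag}(-x^2,x)\preceq0$. The multipliers at $\bar x=0$ are the matrices $\operatorname{diag}(a,0)$ with $a\ge0$, and SOSC holds exactly for $a<1/2$. RCQ fails. For $a>0$, the matrix

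$$\lambda=a\begin{pmatrix}1&t\\t&t^2\end{pmatrix}$$

has $\Theta(0,\lambda)=at^2$ and distance at least $a|t|$ from $\mathcal M(0)$. So the error bound fails at every multiplier, and the results of [13, 16, 23] do not apply. Theorem 5.1 still gives convergence from any initial multiplier.

### 5.2 Low-Rank Semidefinite Programming

Consider the linear problem

$$\min\ \langle C,Z\rangle\quad\text{s.t.}\quad\mathcal AZ=b,\quad Z\succeq0 .$$

Let $(\bar Z,\bar\lambda)$ be a primal-dual solution, so that $\bar S:=C+\mathcal A^*\bar\lambda\succeq0$ and $\bar S\bar Z=0$. The Burer–Monteiro method [5] applies the ALM to (P) with

$$X:=\mathbb R^{n\times m},\qquad f(x):=\langle C,xx^T\rangle,\qquad G(x):=\mathcal A(xx^T)-b,\qquad K:=\{0\}.$$

Let $\bar Z=\bar x\bar x^T$. The whole orbit $\mathcal O:=\{\bar xU:U\text{ orthogonal}\}$ consists of solutions, and its tangent space at $\bar x$ is $T:=\{\bar xW:W^T=-W\}$. We assume that

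$$\bar Sd=0\quad\text{and}\quad\mathcal A(\bar xd^T+d\bar x^T)=0\quad\Longrightarrow\quad d\in T. \tag{22}$$

**Theorem 5.2.** *Let* (22) *hold. For every $\lambda^0$ and all tolerances as in* (S.0), *there are $r,\bar\rho>0$ with the following property. In each run of Algorithm 3.1 with $B=H$, $\rho_k\ge\bar\rho$ and $\operatorname{dist}(x^{k+1},\mathcal O)\le r$, we have $x^k(x^k)^T\to\bar Z$, and $\{\lambda^k\}$ converges.*

*Proof.* Restrict the problem to the affine space $\bar x+T^\perp$. The restricted problem has polynomial data. Since $\mathcal L''(\bar x,\bar\lambda)(d,d)=2\langle\bar S,dd^T\rangle$ and $\bar S\succeq0$, condition (22) implies that it satisfies SOSC at $(\bar x,\bar\lambda)$.

Choose an orthogonal matrix $U_k$ which minimizes $\|x^kU_k-\bar x\|$. The first-order condition of this minimization states that $x^kU_k-\bar x\in T^\perp$. Replacing $x^k$ by $x^kU_k$ changes neither the multipliers nor the norm of the gradient in (S.2), and restriction to a subspace does not increase that norm. Hence $\{(x^kU_k,\lambda^k)\}$ is a run of Algorithm 3.1 for the restricted problem. Theorem 4.3 applies with condition (B). □

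The analysis of the factorized subproblems in [8] assumes strict complementarity and a multiplier close to an optimal one. Condition (22) does not require strict complementarity. For instance, let $n=3$, $m=1$, $C=0$, and impose

$$Z_{11}=1,\qquad Z_{12}=0,\qquad Z_{33}=0,\qquad Z_{22}+2Z_{13}=0 .$$

The only feasible point has rank one, and every optimal $\bar S$ has rank at most one. Nevertheless, (22) holds with $\bar x=(1,0,0)^T$, because its second equation forces $d=0$.

### 5.3 Variational Inequalities

Let $F:X\to X$ be continuously differentiable and consider the system

$$F(x)+G'(x)^*\lambda=0,\qquad\lambda\in\mathcal N_K(G(x)). \tag{23}$$

We define SOSC and Algorithm 3.2 by replacing $f'$ with $F$ and $f''(\bar x)(d,d)$ with $\langle F'(\bar x)d,d\rangle$. The mapping $F$ need not be monotone or a gradient.

**Theorem 5.3.** *If a solution $(\bar x,\bar\lambda)$ of* (23) *satisfies SOSC, then the assertions of Theorem 4.8 hold for* (23).

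*Proof.* The proofs of Theorem 2.4 (b), Lemma 2.5 and Theorem 4.8 use $f$ only through the $C^1$-mapping $f'$ and the quadratic form $q$. They remain valid word for word. □

## 6 Final Remarks

Second-order sufficiency at one multiplier gives the KKT system of a cone-reducible problem enough monotonicity for a Fejér argument on any bounded set of multipliers. Under the conditions of Section 4, the classical and the linearized augmented Lagrangian method therefore converge without uniqueness of the multiplier, without an error bound, and without a good initial multiplier.

The results remain local in the primal variable, and the parameter thresholds depend on the size of the initial multiplier. The limit $\lambda^*$ need not satisfy SOSC. Example 4.7 (a) shows that a linear rate and a bounded penalty sequence under the standard rule cannot be expected in this generality.
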